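\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}[1]{{\sf #1}}
\newcommand{\des}[1]{{\em[#1]}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mS}{\mathbf{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\title{\bf FedNT: Newton-Type Federated Learning\\ with $\sqrt d$ Contacts per Device}
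\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg{FedNL} method of Safaryan et al.\ (2021) converges at a rate independent of the condition number while exchanging $\cO(d)$ numbers with each device per round. It must start near the solution, with good estimates of all local Hessians. We show what this kind of guarantee costs globally, for $n$ arbitrary convex losses on $\R^d$.

Our method, Federated Newton Trigger (\alg{FedNT}), reaches high accuracy after $\tO(n\sqrt d+d\sqrt n)$ contacts between the server and a device. Each contact carries $\tO(d)$ numbers. Cutting-plane methods, which use messages of the same size, need $\tO(nd)$ contacts. A variant with low-rank Hessian learning needs only $\tO(n\sqrt d)$ contacts for every $n$, and communicates no more in total than cutting planes do, up to logarithms.

We also prove that $\widetilde\Omega(n\sqrt d)$ contacts are necessary for every $n\ge2$. This holds even when messages are unlimited and a device may make polynomially many adaptive queries, of any order, to its own loss. Hence the optimal number of contacts per device is $\widetilde\Theta(\sqrt d)$ for any number of devices, and gradient-sized messages attain it as soon as $n\ge d$.
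\end{abstract}

\section{Introduction}

We study the federated optimization problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},
\end{equation}
where the convex loss $f_i$ is available only to device $i\in[n]$. Devices communicate only with a server. In a \emph{contact}, the server sends a message to a device of its choice, and that device computes and replies. A round with full participation costs $n$ contacts, so this measure puts full and partial participation on one scale.

We count both the contacts and the real numbers exchanged, in both directions. Our interest is in high accuracy. The notation $\tO$ hides powers of logarithms of $n$, $d$, the inverse accuracy and the inverse failure probability.

\subsection{Methods with short messages}
Gradient methods exchange $\cO(d)$ numbers per contact, but the number of contacts grows polynomially with the condition number or the inverse accuracy. Cutting-plane methods, used in the distributed setting since \cite{TL87}, remove this dependence and keep the messages short. They contact each device $\tO(d)$ times. For general convex losses of all $d$ variables, we know of no smaller bound with short messages; see \cite{DJLPY22,GLP24}.

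\subsection{Methods with few contacts}
Newton's method, and the interior-point methods built on it, need fewer iterations. In exchange, the server needs the local Hessians, which have $d^2$ entries each and change along the run. Hessian compression \cite{IQR21,FedNL} addresses this cost near the solution, where the Hessians are almost constant. Far from the solution they are not, and a nonsmooth loss may have no useful Hessian at all.

\subsection{Desiderata for a global method}
We would like a single method that
\begin{itemize}
\item[\des{cl}] accepts arbitrary \emph{convex losses}, with no smoothness, similarity or linear structure;
\item[\des{gr}] has a \emph{global rate} that is polylogarithmic in the accuracy and involves no condition number;
\item[\des{sm}] uses \emph{short messages} of $\tO(d)$ numbers, in both directions and from the first contact on;
\item[\des{oc}] makes an \emph{optimal} number of \emph{contacts}, up to logarithms.
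\end{itemize}
\begin{quote}\em
How many contacts does problem \eqref{eq:prob} require, and can that number be reached with messages the size of a gradient?
\end{quote}
We answer the first question for every $n\ge2$. We answer the second positively for every $n\ge d$.

\section{Contributions}

\subsection{The \alg{FedNL} framework of Safaryan et al.}
In \alg{FedNL} \cite{FedNL}, the server and device $i$ share an estimate $\mH_i$ of the local Hessian. In each round the device sends its gradient and a compressed, for instance low-rank, correction to $\mH_i$. The server then takes a Newton-type step. For strongly convex problems with Lipschitz Hessians, the squared distance to the solution is locally halved in each round.

\subsection{What the framework leaves open}
This guarantee needs a starting point close to the solution. It also needs every initial $\mH_i$ to be close to the local Hessian at the solution, which the experiments of \cite{FedNL} arrange by sending $n$ full matrices. The global rates of the variants \alg{FedNL-LS} and \alg{FedNL-CR} depend polynomially on the conditioning. Nonsmooth losses are not covered, and no lower bound is given.

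\subsection{The \alg{FedNT} framework}
In \alg{FedNT}, each device smooths its own loss by local computation. The server uses compressed Hessians of the smoothed losses to decide \emph{which device to contact next}. Table~\ref{tab} summarizes the three results.

\begin{itemize}
\item \textbf{Sketched Hessians} (Theorem~\ref{th:sketch}). With $\tO(d)$ numbers per contact, $\tO(n\sqrt d+d\sqrt n)$ contacts suffice. This improves on cutting planes by the factor $\sqrt{\min\{n,d\}}$, both in contacts and in total communication.
\item \textbf{Learned Hessians} (Theorem~\ref{th:learn}). With low-rank Hessian learning, $\tO(n\sqrt d)$ contacts and $\tO(nd^2)$ numbers suffice for every $n$. For two devices, this combines the $\tO(\sqrt d)$ rounds of interior-point methods with the $\tO(d^2)$ communication of cutting planes.
\item \textbf{A lower bound} (Theorem~\ref{th:lower}). Devices that make polynomially many oracle calls must be contacted $\widetilde\Omega(n\sqrt d)$ times, whatever the size of the messages.
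\end{itemize}

For $n\ge d$, all four desiderata therefore hold together. For $n<d$ we fall short of this: we obtain \des{sm} and \des{oc} separately, and we do not know whether the term $d\sqrt n$ can be replaced by $d$. Appendix~\ref{app:related} identifies the ideas we take from earlier work.

\begin{table}[t]
\centering\small
\caption{Global high-accuracy guarantees, up to logarithmic factors. The two interior-point rows are what those methods give when each device supplies a barrier for its own epigraph.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Contacts & Numbers per contact & Total numbers\\
\midrule
Cutting planes \cite{TL87,DJLPY22,GLP24} & $nd$ & $d$ & $nd^2$\\
Short-step interior point \cite{NN94} & $n^{3/2}\sqrt d$ & $d^2$ & $n^{3/2}d^{5/2}$\\
Robust interior point \cite{LSZ19} & $n\sqrt d$ & $d^2$ & $nd^{5/2}$\\
\midrule
\alg{FedNT}, learned Hessians & $n\sqrt d$ & $d^{3/2}$ (amortized) & $nd^2$\\
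\alg{FedNT}, sketched Hessians & $n\sqrt d+d\sqrt n$ & $d$ & $nd^{3/2}+d^2\sqrt n$\\
Lower bound & $n\sqrt d$ & unlimited & \\
\bottomrule
\end{tabular}
\end{table}

\section{Federated Newton Trigger}\label{sec:method}

\begin{assumption}\label{asm}
Each $f_i:\R^d\to\R$ is convex and $L$-Lipschitz.
\end{assumption}

Given $R>0$ and $\varepsilon\in(0,1/2]$, we call $x$ an \emph{$\varepsilon$-solution} if $f(x)\le\min_{\|u\|\le R}f(u)+\varepsilon LR$. By scaling, we take $L=R=1$ in the upper bounds.

It is enough that the losses be Lipschitz on the ball. In that case, replace $f_i$ by $\min_{\|u\|\le R}\{f_i(u)+L\|\cdot-u\|\}$ and project the output onto the ball.

\subsection{Local smoothing}
Let $\mu:=\varepsilon$ and $F_i:=f_i+\frac\mu2\|\cdot\|^2$. For $\beta>0$, define
\[
h_i(y,\beta):=\ln\int_{\R^d}e^{\ip yu-\beta F_i(u)}\,du,\qquad
\phi_i^\beta(x):=\sup_y\{\ip yx-h_i(y,\beta)\}.
\]
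This is the analogue for functions of the entropic barrier \cite{BE19}, and it depends only on the loss of device $i$. Put
\[
\Phi^\beta:=\sum_{i=1}^n\phi_i^\beta,\qquad G^\beta(x):=\Phi^\beta(x)-\min\Phi^\beta.
\]

\begin{lemma}\label{lm:smooth}
Let $\beta\ge\mu$.
\begin{enumerate}
\item[(i)] $\phi_i^\beta$ is self-concordant on $\R^d$, and $\beta\mu\mI\preceq\nabla^2\phi_i^\beta\preceq4\beta^2\mI$.
\item[(ii)] If $G^\beta(x)\le3n$ and
\begin{equation}\label{eq:final}
\beta\varepsilon\ge6+2\sqrt d+d\ln(\beta/\mu),
\end{equation}
then $x$ is an $\varepsilon$-solution.
\item[(iii)] $G^\mu(0)\le n/2$. For all $x$ and $\gamma\in[0,1/2]$, we have $G^{(1+\gamma)\beta}(x)\le2G^\beta(x)+4nd\gamma^2$.
\end{enumerate}
\end{lemma}

The method works in stages. A stage fixes $\beta$ and reduces the gap to $3n$, after which $\beta$ is multiplied by $1+\gamma$. Within a stage we drop the superscript $\beta$. We write $\|v\|_{i,z}:=(v^\top\nabla^2\phi_i(z)v)^{1/2}$, and $\|\cdot\|^*_{i,z}$ for the dual norm.

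\subsection{What a device sends}
Fix $\eta:=10^{-3}$, $J:=\lceil\log_2\sqrt d\rceil+1$ and $\tau:=1/(4J)$. Local computations may be inexact, in the following sense.

\begin{definition}\label{def:cut}
A \emph{cut} of $\phi_i$ at $z$ is an affine function $\ell\le\phi_i$ such that $\ell(z)\ge\phi_i(z)-\eta$ and $\|\nabla\ell-\nabla\phi_i(z)\|^*_{i,z}\le\eta$. A \emph{Hessian estimate} at $z$ is a symmetric matrix $\mB$ such that $e^{-\tau/4}\mB\preceq\nabla^2\phi_i(z)\preceq e^{\tau/4}\mB$.
\end{definition}

For each device, the server stores an \emph{anchor} $z_i$, a cut $\ell_i$ at $z_i$, and a seminorm $N_i$. We call $N_i$ \emph{accurate} on a subspace if $\frac12\|v\|_{i,z_i}\le N_i(v)\le2\|v\|_{i,z_i}$ for all $v$ in that subspace.

To \emph{refresh} device $i$ is to send it the current model $x$, set $z_i:=x$, and receive a new $\ell_i$ and a new $N_i$. There are two options for communicating $N_i$.

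\paragraph{Option 1: learned Hessians.}
Number the refreshes of a device by $k=0,1,\dots$, counting across stages. Let $\mB^k$ be its Hessian estimate at refresh $k$. The device and the server share a matrix $\mH^k$, and $N_i(v):=(v^\top\mH^kv)^{1/2}$.

If $2^J$ divides $k$, the device sends $\mH^k:=\mB^k$. Otherwise, let $2^j$ be the largest power of two dividing $k$, put $\mH:=\mH^{k-2^j}$, and set
\begin{equation}\label{eq:learn}
\mH^k:=\mH+\mH^{1/2}\,\mathcal C_j\big(\mH^{-1/2}(\mB^k-\mH)\mH^{-1/2}\big)\,\mH^{1/2}.
\end{equation}
The compressor $\mathcal C_j$ keeps the eigenpairs whose eigenvalue $\lambda$ satisfies $|\ln(1+\lambda)|>(J-j)\tau$, and only these are sent. This is the low-rank update of \alg{FedNL}, applied in the local metric and on dyadic time scales.

\paragraph{Option 2: sketched Hessians.}
The device draws a fresh $r\times d$ matrix $\mG$ with independent standard normal entries. It sends $\mS:=r^{-1/2}\mG\mB^{1/2}$, and $N_i(v):=\|\mS v\|$. The number of rows $r$ is logarithmic.

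\subsection{Updating the global model}
Let $g:=\sum_i\nabla\ell_i$. A direction $u\ne0$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\ip gu\le-\frac1{10}\sum_{i=1}^nN_i(u).
\end{equation}
The server moves along such a direction until the model reaches distance $\eta$ from some anchor, and then refreshes that device only. The right side of \eqref{eq:adm} measures how quickly the stored information expires. Along an admissible direction, every refresh is therefore paid for by a constant decrease of $\Phi$.

\begin{algorithm}[H]
\caption{\alg{FedNT} (Federated Newton Trigger)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $m:=n$ (Option 1) or $m:=\max\{n,d\}$ (Option 2); $\gamma:=\frac12\sqrt{m/(nd)}$
\STATE \textbf{Initialization:} $x:=0$, $\beta:=\mu$
\LOOP
\STATE Refresh every device
\WHILE{the direction search returns some $u$}
\STATE Find the least $s\ge0$ such that $N_i(x+su-z_i)=\eta$ for some $i$ \label{ln:walk}
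\STATE Set $x:=x+su$ and refresh the first such device $i$ \label{ln:refresh}
\ENDWHILE
\STATE If \eqref{eq:final} holds, output $x$; otherwise set $\beta:=(1+\gamma)\beta$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Under Option 1, the direction search returns any admissible direction, and ends the stage if there is none.

Under Option 2, this rule is unsafe. A sketch has a large kernel, and a direction optimized against the sketches could exploit it. Instead, the server proposes directions using the cuts alone, and uses each sketch only to object to a proposal. It maintains a convex set $P$ of pairs $(w,t)\in\R^d\times\R^n$, where $t_i$ stands for the value $\phi_i(w)$. In a stage that starts at $x^0$, this set is initialized to $\{(w,t):\|w-x^0\|\le\rho\}$, with $\rho:=5\sqrt d/\varepsilon$.

\begin{algorithm}[H]
\caption{Direction search under Option 2}\label{alg:dir}
\begin{algorithmic}[1]
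\LOOP
\STATE Add to $P$ the constraints $t_i\ge\ell_i(w)$ for $i\in[n]$, and $\sum_it_i\le\sum_i\ell_i(x)-n$ \label{ln:level}
\STATE If $\vol P<v_\beta:=\big(nd(1+4\beta^2)\big)^{-d/2}(2n)^{-n}$, end the stage
\STATE Let $(\bar w,\bar t)$ be the centroid of $P$, and put $b_i:=\bar t_i-\ell_i(\bar w)\ge0$ \label{ln:centroid}
\STATE If $N_i(\bar w-z_i)\le8(b_i+1)$ for all $i$, return $u:=\bar w-x$
\STATE Otherwise refresh the first violating device $i$. In the same contact, obtain a cut $\ell'$ of $\phi_i$ at $\bar w$, and add $t_i\ge\ell'(w)$ to $P$ \label{ln:object}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Both outcomes of the test are useful. If a device objects, self-concordance guarantees, before the device is contacted, that its new cut will remove the centroid. If no device objects, the proposed direction is admissible. The server never has to poll the devices to find a violated constraint.

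\subsection{Global convergence theory}

\begin{theorem}[Sketched Hessians]\label{th:sketch}
Let Assumption~\ref{asm} hold, let $p\in(0,1/2]$, and put $\Lambda:=\ln\frac{nd}{\varepsilon p}$. Take $r=\lceil C\Lambda\rceil$ for a large enough absolute constant $C$. With probability at least $1-p$, \alg{FedNT} with Option 2 outputs an $\varepsilon$-solution after
\[
\cO\big((n\sqrt d+d\sqrt n)\,\Lambda^2\big)
\]
contacts. Each contact carries $\cO(d\Lambda)$ numbers.
\end{theorem}

\begin{theorem}[Learned Hessians]\label{th:learn}
Let Assumption~\ref{asm} hold. \alg{FedNT} with Option 1 outputs an $\varepsilon$-solution after
\[
\cO\big(n\sqrt d\,\ln(d/\varepsilon)\big)
\]
contacts. Together they carry $\cO\big(nd^2\ln^3(2d)\ln(d/\varepsilon)\big)$ numbers.
\end{theorem}

Both theorems assume that the devices produce cuts and Hessian estimates. Black-box access to the losses is enough for this.

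\begin{lemma}\label{lm:local}
With probability at least $1-p$, all cuts and Hessian estimates in these runs can be computed from $\mathrm{poly}(nd/\varepsilon,\ln(1/p))$ evaluations of the local losses.
\end{lemma}

\section{A Matching Lower Bound}\label{sec:lower}

Now let each device access its loss through a \emph{local oracle}. The answer of such an oracle at $x$ is the same for any two functions that agree near $x$. It may contain values, subgradients and derivatives of all orders. The protocol may be randomized, its messages are unlimited, and a device may make many adaptive oracle calls during one contact. We make no span assumption.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $Q\ge1$ and $d\ge C\ln(2Qd)$. Suppose that a protocol makes at most $Q$ oracle calls and at most $K$ contacts. Suppose also that, on every instance satisfying Assumption~\ref{asm}, the server outputs a $\frac1{nd}$-solution with probability at least $1/2$. Then
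\[
K\ge c\,n\sqrt{d/\ln(2Qd)}.
\]
\end{theorem}

Combining this with the results of Section~\ref{sec:method} gives the following.

\begin{corollary}
Let $n\ge2$ and $\varepsilon\le1/(nd)$. Allow a sufficiently large polynomial number $Q=\mathrm{poly}(nd/\varepsilon)$ of oracle calls, and let $d\ge C\ln(2Qd)$. The optimal number of contacts for finding an $\varepsilon$-solution is $\widetilde\Theta(n\sqrt d)$. If $n\ge d$, it is attained with $\tO(d)$ numbers per contact.
\end{corollary}

\appendix
\part*{Appendix}

\section{Theoretical Comparisons with Related Works}\label{app:related}

\paragraph{Compressed Newton methods.}
For general smooth losses, the condition-free rates in \cite{ADA21,FedNL} are local. The same is true of the rates for generalized linear models in \cite{IQR21}. The recent global rate with compressed Hessians in \cite{RN26} is $\cO(k^{-2})$, so its cost is polynomial in $1/\varepsilon$.

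\paragraph{Cutting planes.}
The closest algorithm to ours is that of Dong et al.~\cite{DJLPY22}. It moves an inner point toward the centroid of an outer set, and uses a barrier test to choose which component to query. Algorithm~\ref{alg:dir} borrows this architecture. Their method learns an inner approximation of every epigraph, which costs $\tO(d)$ queries per component of dimension $d$. We replace these approximations by local smoothing and sketches, so the volume argument is paid once per stage for all devices together.

Ghadiri et al.~\cite{GLP24} obtain $\tO(nd^2)$ bits for such finite sums, in a model where downlink messages are free. For linear programs they obtain $\tO(nd^{3/2}+d^2)$ words with the downlink counted. For $n\ge d$, Theorem~\ref{th:sketch} matches the latter count, in real numbers, for arbitrary convex losses.

\paragraph{Interior-point methods.}
Robust interior-point methods \cite{LSZ19} update a block only after it has moved in its local norm. The contact count of Theorem~\ref{th:learn} can be extracted from this technique if full Hessians are sent, so the new part of that theorem is its communication bound. Condition \eqref{eq:adm} is a block version of the $\ell_1$ step in \cite{CKL22}. Sketches are used to detect large changes in \cite{BLSS20}, and triggered gradient communication appears in \cite{LAG}. Lemma~\ref{lm:drift} adapts the strong self-concordance of the entropic barrier \cite{LLV20}. Amortizing low-rank updates against a Frobenius bound follows \cite{JKLPS20}.

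\paragraph{Lower bounds.}
The multi-round bounds of \cite{AS15} impose a span condition on the devices. Our construction combines a hidden chain of directions \cite{Nem94}, the wall idea of \cite{BJLLS19}, and a random assignment of information to components in the spirit of \cite{WS16}. Here the wall must withstand many \emph{sequential} queries within a single contact.

\section{Proofs of Results from Section~\ref{sec:method}}

\subsection{Auxiliary facts}
Let $U$ have density proportional to $e^{-V}$ on $\R^d$, with $V$ convex. We use the following known results.
\begin{itemize}
\item[(F1)] A centered log-concave real variable $X$ satisfies $|\E X^3|\le2(\E X^2)^{3/2}$ \cite{BE19}.
\item[(F2)] $\Var V(U)\le d$. This is due to Nguyen and Wang; see \cite[Theorem 3]{Che21}.
\item[(F3)] If $V$ is $a$-strongly convex, then $\Cov U\preceq a^{-1}\mI$ (Brascamp--Lieb).
\item[(F4)] If $\Cov U=\mI$, then $\Var\zeta(U)\le\psi^2\E\|\nabla\zeta(U)\|^2$ for all smooth $\zeta$, where $\psi^2=\cO(\ln2d)$ \cite{Kla23}.
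\item[(F5)] A halfspace that excludes the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Gr\"unbaum).
\item[(F6)] The conjugate of a nondegenerate self-concordant function is self-concordant \cite{NN94}. Let $\phi$ be self-concordant, let $a=\|x-z\|_z$, and let $D=\phi(x)-\phi(z)-\ip{\nabla\phi(z)}{x-z}$. Then $D\ge a-\ln(1+a)$. If $a\le1/2$, then also $D\le a^2$ and $\|\nabla\phi(x)-\nabla\phi(z)\|_z^*\le a/(1-a)$ \cite[Section 4.1]{Nes04}.
\end{itemize}

Let $\ell$ be a cut of $\phi_i$ at $z$. Since $a-\ln(1+a)\ge\frac34a-1$, (F6) and Definition~\ref{def:cut} give
\begin{equation}\label{eq:far}
\phi_i(x)\ge\ell(x)+\tfrac12\|x-z\|_{i,z}-1\qquad\text{for all }x.
\end{equation}
If $\|x-z\|_{i,z}\le2\eta$, they also give
\begin{equation}\label{eq:near}
\phi_i(x)\le\ell(x)+1,\qquad\|\nabla\phi_i(x)-\nabla\ell\|_{i,z}^*\le4\eta.
\end{equation}

\subsection{Proof of Lemma~\ref{lm:smooth}}
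\emph{(i)} Let $U$ have density proportional to $e^{-V}$, where $V=\beta F_i-\ip y\cdot$. The first three derivatives of $h_i(\cdot,\beta)$ at $y$ are the mean, the covariance and the third central moment of $U$. By (F1), $h_i(\cdot,\beta)$ is self-concordant.

Let $e$ be a unit vector and $\sigma^2:=\Var\ip eU$. By (F3), $\sigma^2\le1/(\beta\mu)$. Integration by parts gives
\[
1=\Cov\big(\ip eU,\partial_eV(U)\big)\le\beta\sigma+\beta\mu\sigma^2\le(\beta+\sqrt{\beta\mu})\sigma\le2\beta\sigma.
\]
Thus $(4\beta^2)^{-1}\mI\preceq\Cov U\preceq(\beta\mu)^{-1}\mI$. The map $y\mapsto\E U$ is therefore a smooth bijection of $\R^d$, and $\nabla^2\phi_i^\beta(\E U)=(\Cov U)^{-1}$. Together with (F6), this proves (i).

\emph{(ii)} For $y\in\beta\,\partial F_i(x)$, strong convexity gives
\[
h_i(y,\beta)\le\ip yx-\beta F_i(x)+\tfrac d2\ln\tfrac{2\pi}{\beta\mu}.
\]
For any $y$, Jensen's inequality with $Z\sim\mathcal N(x,\beta^{-2}\mI)$ gives
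\[
h_i(y,\beta)\ge\ip yx-\beta\,\E F_i(Z)+\tfrac d2\ln\tfrac{2\pi e}{\beta^2},
\]
and $\beta\,\E F_i(Z)\le\beta F_i(x)+\sqrt d+d/2$. So $\phi_i^\beta-\beta F_i$ takes values in an interval of length $\sqrt d+\frac d2\ln(\beta/\mu)$. For $\|u\|\le1$ we obtain
\[
f(x)\le f(u)+\frac\mu2+\frac{3+\sqrt d+\frac d2\ln(\beta/\mu)}\beta\le f(u)+\varepsilon.
\]

\emph{(iii)} If $\E U=0$, the identity $\E\nabla V(U)=0$ gives $y=\beta\,\E\nabla f_i(U)$. Hence $\|\nabla\phi_i^\beta(0)\|\le\beta$. By strong convexity, $G^\beta(0)\le(n\beta)^2/(2n\beta\mu)$, which equals $n/2$ at $\beta=\mu$.

Put $\beta_\pm:=(1\pm\gamma)\beta$. Each $h_i$ is jointly convex, so $\Phi^\beta(x)$ is concave in $\beta$, and
\[
\Phi^{\beta_+}(x)+\Phi^{\beta_-}(x)\le2\Phi^\beta(x).
\]
Let $y_i$ be the gradient of $\phi_i^\beta$ at the minimizer of $\Phi^\beta$, so that $\sum_iy_i=0$. Then
\[
\min\Phi^{s\beta}\ge\Psi(s):=-\sum_ih_i(sy_i,s\beta),
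\]
with equality at $s=1$. By (F2), $\Psi''(s)\ge-nd/s^2\ge-4nd$ for $s\ge1/2$. Therefore
\[
\min\Phi^{\beta_+}+\min\Phi^{\beta_-}\ge2\min\Phi^\beta-4nd\gamma^2.
\]
Subtract this from the concavity inequality and use $G^{\beta_-}(x)\ge0$. \qed

\subsection{The cost of moving the model}
We call an execution of lines \ref{ln:walk}--\ref{ln:refresh} of Algorithm~\ref{alg:main} a \emph{walk}. By construction, $N_i(x-z_i)\le\eta$ holds for all $i$ at all times.

\begin{lemma}\label{lm:walk}
Consider a stage that starts at $x^0$. Suppose that in each walk the direction $u$ is admissible and each $N_i$ is accurate on $\spn\{x-z_i,u\}$. Then every walk has finite length, $\Phi(x)$ never increases, and $\|x-z_i\|_{i,z_i}\le2\eta$ throughout. The stage has at most $20\,G(x^0)/\eta$ walks.
\end{lemma}

\begin{proof}
Accuracy gives $N_i(u)>0$, so the step $s$ is finite. It also gives $\|x'-z_i\|_{i,z_i}\le2\eta$ at every point $x'$ of the walk. By \eqref{eq:near} and \eqref{eq:adm},
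\[
\ip{\nabla\Phi(x')}u\le\ip gu+8\eta\sum_iN_i(u)\le-\frac1{20}\sum_iN_i(u).
\]
Consequently, the sum of $N_i(su)$ over all walks and all devices is at most $20\,G(x^0)$.

Suppose that a walk ends by refreshing device $i$. Since the previous refresh of this device, $N_i$ has been fixed and $N_i(x-z_i)$ has grown from $0$ to $\eta$. By the triangle inequality, its terms $N_i(su)$ over this period sum to at least $\eta$. Different refreshes use disjoint sets of terms.
\end{proof}

We will show that, under either option, every stage ends with gap at most $3n$. Lemma~\ref{lm:smooth}(iii) then implies by induction that every stage starts with
\begin{equation}\label{eq:start}
G(x^0)\le6n+4nd\gamma^2\le7m.
\end{equation}
Condition \eqref{eq:final} is met for some $\beta=\cO(\frac d\varepsilon\ln\frac d\varepsilon)$. So there are $\cO(\gamma^{-1}\ln(d/\varepsilon))$ stages, and Lemma~\ref{lm:smooth}(ii) shows that the output is an $\varepsilon$-solution.

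\subsection{Proof of Theorem~\ref{th:sketch}}
Call an execution of line~\ref{ln:centroid} of Algorithm~\ref{alg:dir} a \emph{proposal}. A proposal is \emph{good} if each $N_i$ is accurate on $\spn\{x-z_i,\bar w-z_i\}$. Steps 1--4 assume that all proposals made so far are good. Step 5 shows that this holds with high probability.

\emph{Step 1: returned directions are admissible.}
The centroid satisfies the constraints of line~\ref{ln:level}. With $u=\bar w-x$, this gives
\[
\sum_i(b_i+1)\le\sum_i\ell_i(x)-\sum_i\ell_i(\bar w)=-\ip gu.
\]
In particular, $u\ne0$. If no device objects, then
\[
\sum_iN_i(u)\le\sum_i\big(8(b_i+1)+\eta\big)\le-9\ip gu.
\]
So Lemma~\ref{lm:walk} applies, and by \eqref{eq:start} the stage has $\cO(m)$ walks.

\emph{Step 2: every objection removes the centroid.}
Suppose that $N_i(\bar w-z_i)>8(b_i+1)$. Then $\|\bar w-z_i\|_{i,z_i}>4(b_i+1)$. Apply \eqref{eq:far} to the anchor and cut held before the refresh:
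\[
\ell'(\bar w)\ge\phi_i(\bar w)-\eta>\ell_i(\bar w)+2b_i+1-\eta>\bar t_i.
\]
By (F5), line~\ref{ln:object} multiplies $\vol P$ by at most $1-1/e$.

\emph{Step 3: there are few objections.}
Consider $P$ after the first execution of line~\ref{ln:level} in the stage. Each slack $t_i-\ell_i(w)$ lies in $[0,\|g\|\rho]$, so $\vol P\le(2\rho)^d(\|g\|\rho)^n$.

Let $x_\beta$ minimize $\Phi$. Strong convexity, \eqref{eq:start} and $m\le nd$ give
\[
\|x^0-x_\beta\|\le\sqrt{14d}/\varepsilon\le\rho-1.
\]
By Lemma~\ref{lm:smooth}(i) and Definition~\ref{def:cut}, $\|g\|\le n(4\beta^2\rho+2\beta)$. All these quantities are polynomial in $nd/\varepsilon$. Hence $\ln(\vol P/v_\beta)=\cO((n+d)\Lambda)$, and the stage has $\cO((n+d)\Lambda)$ objections.

\emph{Step 4: the stage ends with gap at most $3n$.}
Let $A$ be the smallest upper bound imposed on $\sum_it_i$ during the stage. It equals $\sum_i\ell_i(x')-n$ for some iterate $x'$ and the cuts held at that time. By \eqref{eq:near} and Lemma~\ref{lm:walk}, the final iterate $x$ satisfies
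\[
\Phi(x)\le\Phi(x')\le A+2n.
\]
Suppose that $A\ge\min\Phi+1$. Consider the pairs $(w,t)$ with
\[
\|w-x_\beta\|_\infty\le\big(nd(1+4\beta^2)\big)^{-1/2},\qquad
0\le t_i-\phi_i(w)\le\frac1{2n}\quad(i\in[n]).
\]
They satisfy every cut. They also satisfy $\|w-x^0\|\le\rho$ and $\Phi(w)\le\min\Phi+1/2$, and hence $\sum_it_i\le A$. So they all lie in $P$. Their volume is at least $v_\beta$, which contradicts the stopping rule. Therefore $A<\min\Phi+1$, and $G(x)\le2n+1\le3n$.

A stage thus makes $\cO((n+d)\Lambda)$ contacts. Since $\gamma^{-1}=2\sqrt{\min\{n,d\}}$, the total is bounded by a deterministic number
\[
T=\cO\big((n+d)\sqrt{\min\{n,d\}}\,\Lambda^2\big)=\cO\big((n\sqrt d+d\sqrt n)\Lambda^2\big).
\]
Each good proposal is followed by a contact. It therefore suffices to show that the first $T+1$ proposals, as far as they occur, are good for the sketches of the first $T+1$ contacts.

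\emph{Step 5: the proposals are good.}
Draw in advance one Gaussian matrix $\mG_k$ for each contact $k$. Fix $k$, condition on all other randomness, and let $i$ be the device of contact $k$. Its anchor $z_i$ and its estimate $\mB$ do not depend on $\mG_k$.

Define a shadow run in which this one sketch is replaced by zero. The shadow run halts if a walk has no endpoint. It does not depend on $\mG_k$.

In the real run, $N_i$ is used only in the two tests that select a device. If a test does not select $i$, its outcome is the same as it would be with $N_i=0$. If it selects $i$, the sketch is replaced. Hence every real proposal made while this sketch is stored, including the last one, has the same $x$ and $\bar w$ as the corresponding shadow proposal.

Each shadow proposal defines a subspace of dimension at most two that does not depend on $\mG_k$. On the image of this subspace under $\mB^{1/2}$, the singular values of $r^{-1/2}\mG_k$ lie in $[2/3,3/2]$, except with probability $2e^{-c'r}$ for an absolute constant $c'>0$. This is the standard bound for an $r\times2$ Gaussian matrix. By Definition~\ref{def:cut}, $N_i$ is then accurate on the subspace.

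A union bound over contacts and proposals gives failure probability at most $2(T+1)^2e^{-c'r}\le p$. Finally, a contact carries at most two points, two cuts and one sketch, which is $\cO(d\Lambda)$ numbers. \qed

\subsection{Proof of Theorem~\ref{th:learn}}
For positive definite $\mA$ and $\mB$, let $\lambda_l(\mA,\mB)$ be the $l$-th largest eigenvalue of $\mA^{-1}\mB$. Let $j(k)$ be the largest $j\le J$ such that $2^j$ divides $k$. The update \eqref{eq:learn} turns each transmitted relative eigenvalue into $1$ and leaves the others unchanged. Hence $\mH^k\succ0$, and
\begin{equation}\label{eq:inv}
|\ln\lambda_l(\mH^k,\mB^k)|\le(J-j(k))\tau\le\tfrac14\qquad\text{for all }l.
\end{equation}
In particular, every $N_i$ is accurate on all of $\R^d$.

\emph{Contacts.}
By Lemma~\ref{lm:walk} and \eqref{eq:start}, a stage makes $\cO(n)$ contacts. When it ends, no direction is admissible, so $\ip gu\ge-\frac15\sum_i\|u\|_{i,z_i}$ for all $u$. By \eqref{eq:far} and \eqref{eq:near},
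\[
\Phi(x+u)\ge\sum_i\ell_i(x)+\ip gu+\sum_i\big(\tfrac12\|u\|_{i,z_i}-\eta-1\big)\ge\Phi(x)-3n.
\]
So the stage ends with gap at most $3n$. Since $\gamma^{-1}=2\sqrt d$, the bound on contacts follows.

\emph{Communication.}
Let $\Delta(\mA,\mB):=\big(\sum_l\ln^2\lambda_l(\mA,\mB)\big)^{1/2}$. This is the Riemannian distance for the length element $\|\mA^{-1/2}\dot{\mA}\mA^{-1/2}\|_{\rm F}$, and it is invariant under inversion \cite[Chapter 6]{Bha07}.

\begin{lemma}\label{lm:drift}
Under Option 1, let $\mA^k$ be the exact Hessian of a device at its $k$-th refresh. Then $\Delta(\mA^k,\mA^{k+1})\le2\psi$.
\end{lemma}

\begin{proof}
Along a smooth curve $(x,\beta)$, let $q\propto e^{-V}$, with $V=\beta F_i-\ip y\cdot$, be the density that has mean $x$. Its covariance $\mC$ is the inverse Hessian. Let $\xi:=\dot q/q$, which has mean zero, and let $X:=\mC^{-1/2}(U-x)$ for $U\sim q$. Then
\[
\mC^{-1/2}\dot{\mC}\mC^{-1/2}=\E[\xi(U)XX^\top].
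\]
By (F4), $\Var(X^\top\mathbf MX)\le4\psi^2\|\mathbf M\|_{\rm F}^2$ for every symmetric $\mathbf M$. By Cauchy--Schwarz, the speed of $\mC$ is at most $2\psi\sqrt{\Var\xi}$.

If $\beta$ is fixed, then $\xi=\ip{\mC^{-1}\dot x}{U-x}$, and $\Var\xi=\|\dot x\|^2_{i,x}$. Consecutive anchors are at local distance at most $2\eta$. By self-concordance, $\int\sqrt{\Var\xi}\le2\eta/(1-2\eta)\le1/2$ along the segment between them.

If $x$ is fixed, then $\xi$ is orthogonal to all affine functions. It also differs from $-(\dot\beta/\beta)V$ by an affine function. By (F2), $\Var\xi\le d(\dot\beta/\beta)^2$. A change of stage therefore contributes $\int\sqrt{\Var\xi}\le\sqrt d\ln(1+\gamma)\le1/2$.

Consecutive refreshes are joined by at most one move of each kind.
\end{proof}

Consider a refresh $k$ with $j:=j(k)<J$, and put $k':=k-2^j$. Then $j(k')\ge j+1$. By \eqref{eq:inv} at $k'$, Definition~\ref{def:cut} and the Courant--Fischer theorem,
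\[
\big|\ln\lambda_l(\mH^{k'},\mB^k)-\ln\lambda_l(\mA^{k'},\mA^k)\big|\le(J-j-1)\tau+\tau/2.
\]
So every transmitted index $l$ has $|\ln\lambda_l(\mA^{k'},\mA^k)|>\tau/2$. Lemma~\ref{lm:drift} gives $\Delta(\mA^{k'},\mA^k)\le2^{j+1}\psi$. Hence at most $16\cdot4^j\psi^2/\tau^2$ eigenpairs are sent.

Among the refreshes $1,\dots,K$, at most $K/2^j$ have $j(k)=j$. The number of vectors in $\R^d$ that the device sends up to refresh $K$ is therefore
\[
\cO\Big(d+\frac{Kd}{2^J}+\sum_{j<J}\frac K{2^j}\cdot\frac{4^j\psi^2}{\tau^2}\Big)=\cO\big(d+K\sqrt d\ln^3(2d)\big).
\]
Each downlink message is a single point. Summing over the devices and using the bound on contacts completes the proof. \qed

\subsection{Proof of Lemma~\ref{lm:local}}
In this proof, ``polynomial'' refers to $nd/\varepsilon$. All points sent in a stage lie within distance $2\rho$ of its starting point, so they have polynomial norm. Fix such a point $z$, and let $y^*:=\nabla\phi_i^\beta(z)$.

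Suppose that $\|y-y^*\|\le\eta\sqrt{\beta\mu}$ and $0\le\hat h-h_i(y,\beta)\le\eta/2$. By Lemma~\ref{lm:smooth}(i), $\ell:=\ip y\cdot-\hat h$ is then a cut at $z$.

The point $y^*$ minimizes $h_i(y,\beta)-\ip yz$. This function has Hessian between $(4\beta^2)^{-1}\mI$ and $(\beta\mu)^{-1}\mI$, and its gradient is $\E U-z$. The identity $\E\nabla V(U)=0$ gives $\|y^*-\beta\mu z\|\le\beta$. So gradient descent from $\beta\mu z$, with sufficiently small inverse-polynomial gradient errors, reaches any prescribed inverse-polynomial accuracy in polynomially many steps.

The log-concave densities that occur have polynomially bounded means, covariances and inverse covariances. By the sampling and integration algorithms of \cite{LV06}, their means, covariances and log-normalizers can be estimated to inverse-polynomial accuracy from polynomially many evaluations. The cost is polylogarithmic in the inverse failure probability.

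By self-concordance of $h_i$, the inverse of the estimated covariance at a sufficiently accurate $y$ is a Hessian estimate at $z$. A union bound over the contacts finishes the proof. \qed

\section{Proof of Theorem~\ref{th:lower}}

\subsection{The hard instance}
Put
\[
\delta:=4\sqrt{\frac{\ln(20(Q+1)d)}d},\qquad T:=\Big\lfloor\frac1{10\delta}\Big\rfloor.
\]
If $C$ is large enough, then $20\le T\le d/2$. Let $v_1,\dots,v_T$ be a uniformly random orthonormal system. Independently, let $i_1,\dots,i_T$ be independent and uniform in $[n]$. Write $x_t:=\ip{v_t}x$, with the convention $x_0:=1$. For $1\le t\le T$ and $0\le k\le T$, define
\begin{align*}
a_t(x)&:=x_{t-1}-x_t-4\delta,\\
W_k(x)&:=\max\big\{\ip yx+s:\ \|y\|^2+s^2\le1,\ \ |\ip y{v_t}|\le\delta\text{ for all }t\le k\big\},\\
f_i^k(x)&:=\max\big\{0,\ W_k(x)-2,\ \max\{a_t(x):t\le k,\ i_t=i\}\big\}.
\end{align*}
The instance is $f_i:=f_i^T$. All devices hold the wall $W_T$, and device $i_t$ also holds the link $a_t$.

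The losses are convex, nonnegative and $\sqrt2$-Lipschitz. At $x^*:=\sum_tv_t$ we have $W_T(x^*)\le1+T\delta\le2$ and $a_t(x^*)<0$, so $f(x^*)=0$. Take $L=\sqrt2$ and $R=\sqrt T$. Every $\frac1{nd}$-solution $x$ then satisfies
\begin{equation}\label{eq:sol}
f_i(x)\le nf(x)\le\sqrt{2T}/d\le\delta\qquad\text{for all }i.
\end{equation}

\subsection{Uninformed points}
Let $\Pi_k$ be the orthogonal projection onto $\{v_1,\dots,v_k\}^\perp$, and put $\rho_k(x):=(1+\|\Pi_kx\|^2)^{1/2}$. Call $x$ \emph{$k$-uninformed} if $|x_t|<\delta\rho_k(x)$ for all $t>k$. These points form an open set.

\begin{lemma}\label{lm:hide}
Let $x$ be $k$-uninformed, with $k<T$. Then $f_i(x)=f_i^k(x)$ for every $i\ne i_{k+1}$, and $x$ violates \eqref{eq:sol}.
\end{lemma}

\begin{proof}
A maximizer $(y,s)$ in the definition of $W_k(x)$ satisfies $(\Pi_ky,s)=\theta\,(\Pi_kx,1)/\rho_k(x)$ for some $\theta\in[0,1]$. Hence $|\ip y{v_t}|\le|x_t|/\rho_k(x)<\delta$ for $t>k$, and this maximizer is feasible for $W_T$. The pair $(\Pi_kx,1)/\rho_k(x)$ is itself feasible for $W_k$. Therefore
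\[
W_T(x)=W_k(x)\ge\rho_k(x).
\]
For $t\ge k+2$, it follows that
\[
a_t(x)\le2\delta\rho_k(x)-4\delta\le2\delta\big(W_k(x)-2\big)\le\max\{0,W_k(x)-2\}.
\]
These links do not affect $f_i(x)$. The link $a_{k+1}$ belongs to another device. This proves the first claim.

Now suppose that \eqref{eq:sol} holds. Then $a_t(x)\le\delta$ for all $t$, so $x_T\ge1-5\delta T\ge1/2$. Also $W_T(x)\le3$, so $x_T<\delta\rho_k(x)\le3\delta<1/2$. This is a contradiction.
\end{proof}

\subsection{An idealized run}
A device receives nothing between its contacts, so we may postpone its oracle calls to its next contact. We run the protocol against an idealized oracle, stopping it if it tries to exceed $Q$ calls or $K$ contacts.

The idealized oracle keeps a level $k$, initially $0$. When a contact with device $i$ begins, it increments $k$ for as long as $k<T$ and $i_{k+1}=i$. It then answers all queries of that contact using $f_i^k$.

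\emph{The queries are uninformed.}
While the level is $k$, the run has used only $v_1,\dots,v_k$. Conditionally on its history, each $v_t$ with $t>k$ is uniform on the unit sphere of a space of dimension at least $d/2$. For a query or output $x$ at level $k$, the spherical cap bound gives
\[
\Pr\big(|x_t|>\tfrac\delta2\|\Pi_kx\|\big)\le2e^{-d\delta^2/16}=\frac1{10(Q+1)d}.
\]
By a union bound, with probability at least $0.9$ all queries and the output are uninformed at their respective levels.

On this event, Lemma~\ref{lm:hide} shows that $f_i^k$ and $f_i$ agree near every query made at a level $k<T$. At level $T$ they are the same function. By induction on the queries, the idealized run coincides with the real run.

\emph{The level grows slowly.}
Let $X_t$ be the number of new contacts begun after level $t-1$ is reached, up to and including the one that reaches level $t$. Put $X_t:=\infty$ if level $t$ is never reached.

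When level $t-1$ is reached, $i_t$ is uniform and independent of the past. Until level $t$ is reached, the run depends on $i_t$ only through the fact that the contacted devices differ from it. Counting the contact already in progress, we get
\[
\Pr(X_t\le l\mid\text{past})\le\frac{l+1}n.
\]
So, conditionally on the past, $X_t\ge\lfloor n/2\rfloor\ge n/3$ with probability at least $1/2$. By the Azuma--Hoeffding inequality, this happens for at least $T/4$ indices $t$ with probability at least $1-e^{-T/8}\ge0.9$.

Suppose that $K<nT/12$. With probability at least $0.8$, the two runs coincide, the final level is below $T$, and the output is uninformed at that level. By Lemma~\ref{lm:hide}, the output is then not a $\frac1{nd}$-solution. This contradicts success with probability $1/2$ on every instance. Hence $K\ge nT/12$, which is the stated bound. \qed

\section{Limitations}
\begin{itemize}
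\item For $n<d$, the contact bound with short messages exceeds our lower bound by the factor $\sqrt{d/n}$, up to logarithms.
\item The bounds are totals over all devices. Contacts are sequential, and some devices may be contacted more often than others.
\item We count real numbers, as \cite{FedNL} does, and give no bit-level analysis.
\item The lower bound concerns devices with oracle access to their losses. It does not cover devices that may inspect an explicit description of the loss.
\item Every local loss must be convex, whereas the basic theorem of \cite{FedNL} asks for strong convexity only of the average.
\item The devices integrate log-concave functions, and the server's computation is not counted. We report no experiments and make no claim of practical speed.
\end{itemize}

\end{document}
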